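\documentclass[12pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\trel}{t_{\mathrm{rel}}}
\newcommand{\Var}{\operatorname{Var}}
\renewcommand{\Re}{\operatorname{Re}}

\begin{document}
\title{\bfseries Longer jumps and the speed of\\ L\'evy Langevin Monte Carlo}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
L\'evy Langevin Monte Carlo leaves the choice of the driving noise to the user. We ask whether lengthening its jumps can slow the sampler down. For every positive target density on the line or half-line and every spectrally positive compound Poisson noise, we show that the $L^2$ relaxation time lies between $K/7$ and $700K$, where $K$ is the best constant in a Poincar\'e inequality tested on increasing functions only. Hence longer jumps cost at most a universal factor. Among noises of given rate and range, the Poisson process is optimal up to that factor for all targets at once, although its Dirichlet form has no spectral gap. We derive explicit relaxation times, a necessary and sufficient condition for heavy-tailed noise, and the Arrhenius exponent for bounded jumps. In contrast, adding downward jumps can slow the sampler by an arbitrary factor.
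\end{abstract}

\section{Introduction}

L\'evy Langevin Monte Carlo (\textsc{llmc}) was introduced by Oechsler \cite{O}. In the version analysed there, a density $\pi$ is sampled by running
\begin{equation}\label{sde}
dX_t=\phi(X_t)\,dt+dL_t,\qquad \phi=-\frac{\overline\mu*\pi}{\pi},
\end{equation}
where $L$ is a compound Poisson process with upward jumps, $\mu$ is its jump measure, and $\overline\mu(z)=\mu((z,\infty))\one_{\{z>0\}}$. The drift is computed from the noise, so $\mu$ is a free parameter. For the double-well target of \cite[Ex.~3.7]{O} the choice is $\mu(dz)=e^{-z}dz+\delta_4+2\delta_8$. The first summand meets the irreducibility condition of \cite[Lem.~3.6]{O}, and the atoms are on the scale of the distance between the wells. This suggests that a good noise must be both spread out and tuned to the target. We therefore ask:

\medskip\noindent
\emph{For a fixed target, can the sampler become much slower when its jumps are made longer, for instance when they are all rounded up to one size?}
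\medskip

For a reversible sampler one would compare Dirichlet forms, as in the ordering of Peskun \cite{P}; see \cite{AL} for an extension to samplers that are reversible up to an involution. The process \eqref{sde} is not reversible, and its Dirichlet form is
\begin{equation}\label{form}
\cQ(f)=\frac12\iint\big(f(x+z)-f(x)\big)^2\,\mu(dz)\,\pi(dx).
\end{equation}
If all jumps have size $r$, then $\cQ$ vanishes on every $r$-periodic function. Poincar\'e inequalities for non-local forms, as studied in \cite{CW,W}, are then unavailable, and one may suspect that drift and jumps can fall into resonance.

Nevertheless, the answer is no. We prove that, up to universal factors, the relaxation time is the Poincar\'e constant of $\cQ$ \emph{restricted to increasing functions}. This constant does not involve the drift, and it decreases when the tail $\overline\mu$ increases.

The closest earlier result is due to Behme and L\"utke Schwienhorst \cite{BL}. They prove exponential ergodicity of \eqref{sde} in a weighted total variation norm, at an unspecified rate, for piecewise Lipschitz targets and absolutely continuous jump laws of full support satisfying a Lyapunov condition. We work in $L^2$ instead, and obtain matching upper and lower bounds without any of these assumptions. Equation \eqref{sde} also describes a storage process \cite{HR}; convergence rates for such processes are derived from drift conditions in \cite{BMS,LMT}. For finite monotone chains it is known that increasing functions determine the spectral gap \cite{KK,S}. Without reversibility, however, the spectral gap gives no upper bound on the relaxation time. Eberle and L\"orler \cite{EL} characterize the relaxation time of a general Markov process by the singular value gap of two independent copies. That quantity involves the whole generator and has no evident monotonicity in $\mu$.

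Section~\ref{prel} constructs the process. Section~\ref{main} states the main theorem, evaluates it for several noises, and shows that it fails when jumps in both directions are allowed. The theorem is proved in Section~\ref{proof}, and Section~\ref{out} lists some remaining questions. The proof uses regeneration at points, capacities and Wei's form of the Gearhart--Pr\"uss theorem \cite{Wei}. Its main new step is Lemma~\ref{returns}, which excludes resonance by counting the fixed points of the increasing random map $x\mapsto X^x_t$.

\section{Preliminaries}\label{prel}

Except in Example~\ref{down}, we assume the following and nothing else.
\begin{enumerate}
\item[\textbf{(a1)}] $E=(0,\infty)$ or $E=\R$, and $\pi$ is a Borel probability density that is positive on $E$ and zero elsewhere.
\item[\textbf{(a2)}] $\mu$ is a measure on $(0,\infty)$ with total mass $\lambda\in(0,\infty)$.
\end{enumerate}
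We also write $\pi$ for the target distribution, $F=1-\overline F$ for its distribution function, and $a<m<b$ for its three quartiles. The norm and inner product of $L^2(\pi)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$, and $L^2_0$ is the subspace of centred functions. ``Increasing'' means non-decreasing. For bounded monotone $f$ and $u\le v$ in $E$,
\begin{equation}\label{var}
\Var_\pi f=\iint_{x<y}(f(y)-f(x))^2\,\pi(dx)\pi(dy)\ge F(u)\overline F(v)\big(f(v+)-f(u-)\big)^2 .
\end{equation}

\paragraph{The process}
Put
\begin{equation}\label{flux}
J(y)=\overline\mu*\pi(y)=\int\big(F(y)-F(y-z)\big)\,\mu(dz),\qquad s(x)=\int_m^x\frac{\pi(y)}{J(y)}\,dy .
\end{equation}
The function $J$ is absolutely continuous with $J'=\lambda\pi-\mu*\pi$. It satisfies $0<J\le\lambda F$ on $E$ and tends to zero at both ends of $E$. Hence $s$ is locally absolutely continuous with $s'>0$ almost everywhere. Since $s'\ge F'/(\lambda F)$, it tends to $-\infty$ at the left end of $E$. By a change of variables, $q_t(x)=s^{-1}(s(x)-t)$, $t\ge0$, is the unique absolutely continuous solution of $\dot q=\phi(q)$ starting from $x$.

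Interlacing this flow with the jumps of $L$ gives the unique solution $X^x$ of \eqref{sde} starting from $x$. It is a strong Markov process on $E$. Between jumps $s(X_t)$ decreases at unit speed, so $X$ visits every level that it crosses downwards. For a fixed path of $L$, the map $x\mapsto X^x_t$ is continuous and increasing. For a finite set $Z\subset E$ let $T_Z=\inf\{t>0:X_t\in Z\}$, and let $T_y=T_{\{y\}}$.

\paragraph{Relaxation times}
Let $P_t$ be the transition semigroup and $R_\zeta=\int_0^\infty e^{-\zeta t}P_t\,dt$ for $\Re\zeta>0$. We shall see in Lemma~\ref{kac} that $\pi$ is invariant. As the paths are right-continuous, $P_t$ is then a strongly continuous contraction semigroup on $L^2_0$. Operator norms of $P_t$ and $R_\zeta$ refer to this space. The \emph{relaxation time} is
\[
\trel=\trel(\pi,\mu)=\inf\{t\ge0:\|P_t\|\le e^{-1}\}.
\]
By duality, $\|P_t\|^2$ is the worst-case factor by which the $\chi^2$-divergence from $\pi$ contracts in time $t$. Thus $\trel<\infty$ means exponential convergence in $\chi^2$.

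We use the following result \cite[Thm.~1.3]{Wei}. If $H$ generates a strongly continuous contraction semigroup on a complex Hilbert space, and $\|(i\omega-H)f\|\ge\|f\|/M$ for all $\omega\in\R$ and all $f$ in its domain, then $\|e^{tH}\|\le5e^{-t/M}$. Letting $\Re\zeta\downarrow0$, we obtain for any $\beta>0$
\begin{equation}\label{wei}
\sup_{0<\Re\zeta<\beta}\|R_\zeta\|\le M\quad\Longrightarrow\quad\|P_t\|\le5e^{-t/M}\ \text{ and }\ \trel\le2.571\,M .
\end{equation}
For the last bound we used that Wei's prefactor is in fact smaller than $e^{1.571}$.

\section{The speed of L\'evy Langevin Monte Carlo}\label{main}

\subsection{A Poincar\'e inequality for increasing functions}

Let $K=K(\pi,\mu)\in(0,\infty]$ be the smallest constant such that
\[
\Var_\pi f\le K\,\cQ(f)\qquad\text{for all bounded increasing }f:E\to\R .
\]
For $f=\one_{(y,\infty)}$ we have $\cQ(f)=J(y)/2\le\lambda F(y)/2$. Letting $F(y)\to0$ shows that $K\ge2/\lambda$.

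\begin{theorem}\label{thm}
Under \textbf{(a1)} and \textbf{(a2)}, the distribution $\pi$ is invariant for \eqref{sde}, and
\[
\tfrac17K\le\trel\le700\,K .
\]
Moreover, $\|P_t\|\le5\exp(-t/(272K))$ for all $t\ge0$.
\end{theorem}

The proof occupies Section~\ref{proof}. We first answer the question of the introduction.

\begin{corollary}[Longer jumps]\label{comp}
If $\overline\mu_1\le c\,\overline\mu_2$, then $\trel(\pi,\mu_2)\le4900\,c\,\trel(\pi,\mu_1)$. In particular, if $\mu$ has mass $\lambda$ and is concentrated on $(0,r]$, then $\trel(\pi,\lambda\delta_r)\le4900\,\trel(\pi,\mu)$ for every target $\pi$.
\end{corollary}

\begin{proof}
For increasing $f$, the function $z\mapsto(f(x+z)-f(x))^2$ is non-negative and increasing on $(0,\infty)$. Its $\mu_1$-integral is therefore at most $c$ times its $\mu_2$-integral. Hence $K(\pi,\mu_2)\le cK(\pi,\mu_1)$, and Theorem~\ref{thm} applies.
\end{proof}

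\subsection{Explicit relaxation times}

We write $\asymp$ for equality up to universal factors. For Poisson noise there is a formula in the style of Muckenhoupt's criterion \cite{Mu}. Let $W_r(y)=F(y)-F(y-r)$ and
\begin{equation}\label{B}
B_r(\pi)=\sup\ F(y_1)\overline F(y_n)\sum_{i=1}^n\frac1{W_r(y_i)},
\end{equation}
where the supremum is over all $n\ge1$ and $y_1,\dots,y_n\in E$ with $y_{i+1}\ge y_i+r$.

\begin{corollary}[Poisson noise]\label{poisson}
$\trel(\pi,\lambda\delta_r)\asymp B_r(\pi)/\lambda$.
\end{corollary}

\begin{proof}
We may take $\lambda=1$, and we show $2B_r\le K\le768B_r$. For $f=\sum_iW_r(y_i)^{-1}\one_{[y_i,\infty)}$ we have $2\cQ(f)=\sum_iW_r(y_i)^{-1}$, so \eqref{var} gives the first inequality.

For the second, let $h$ be increasing with $h(u)=0$ and $h(v)=1$. Divide $[u,v]$ into consecutive intervals $I_1,\dots,I_n$ of length $r$, the last possibly shorter. Let $d_i$ be the increment of $h$ over $I_i$, and let $y_i\in I_i$ be a point at which $h$ passes the mean of its values at the endpoints of $I_i$. If $x<y_i<x+r$, then $[x,x+r]$ contains an endpoint of $I_i$, so $h(x+r)-h(x)\ge d_i/2$. The points $y_i$ with $i$ of a given parity are $r$-separated. Treating the two parities separately, we get
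\[
\sum_iW_r(y_i)d_i^2\le16\,\cQ(h),\qquad F(u)\overline F(v)\sum_i\frac1{W_r(y_i)}\le2B_r .
\]
As $\sum_id_i=1$, the Cauchy--Schwarz inequality yields $F(u)\overline F(v)\le32B_r\cQ(h)$.

We conclude by Maz'ya's truncation argument \cite{Ma}. Let $f$ be bounded and increasing with $f(m)=0$, and put $h_k=(2^{-k}f-1)^+\wedge1$ for $k\in\mathbb Z$. The preceding bound with $u=m$ gives $\pi(f\ge2^{k+1})\le64B_r\cQ(h_k)$. Since $f^+=\sum_k2^kh_k$ is a sum of increasing functions,
\[
\|f^+\|^2\le3\sum_k4^{k+1}\pi(f\ge2^{k+1})\le768B_r\sum_k\cQ(2^kh_k)\le768B_r\cQ(f^+).
\]
The same argument with $v=m$ applies to $f^-$, and $\cQ(f^+)+\cQ(f^-)\le\cQ(f)$.
\end{proof}

\begin{remark}\label{cheeger}
Let $0<c<1$. The points $y=y_i$ that satisfy
\begin{equation}\label{ch}
W_r(y)\ge c\min\{F(y),\overline F(y-r)\}
\end{equation}
contribute at most $2/c^2$ to the expression in \eqref{B}. Indeed, along those with $W_r(y_i)\ge cF(y_i)$, the value $F(y_i)$ grows at each step by a factor of at least $1/(1-c)$. Along the others, $\overline F(y_i-r)$ decreases at the same geometric rate. Each group thus contributes at most $c^{-1}\sum_{k\ge0}(1-c)^k$.

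If $E=(0,\infty)$ and $\pi(x)\sim Ce^{-\alpha x}$ as $x\to\infty$, then for each $r$ there is a $c$ such that \eqref{ch} holds on all of $E$. By Corollary~\ref{comp}, every sampler in \cite[Thm.~3.4]{O} therefore converges exponentially in $\chi^2$, whether or not $\mu$ has an absolutely continuous part.
\end{remark}

With exponential jumps, \textsc{llmc} for $\pi$ is as fast as the classical Langevin diffusion for a smoothed target. Let $X\sim\pi$, and let $\xi$ be an independent standard exponential variable. Denote by $C_r$ the ordinary Poincar\'e constant of $Y=X+r\xi$, that is, the best constant in $\Var g(Y)\le C_r\,\EE g'(Y)^2$.

\begin{corollary}[Exponential jumps]
If $\mu(dz)=\lambda r^{-1}e^{-z/r}dz$, then $\trel\asymp C_r/(\lambda r^2)$.
\end{corollary}

\begin{proof}
By scaling, let $\lambda=r=1$. Then $K\ge2$, $C_1\ge\Var Y\ge1$ and $2\cQ(f)=\EE(f(Y)-f(X))^2$. Hardy's inequality for the exponential law gives $2\cQ(g)\le4\EE g'(Y)^2$. For bounded, increasing and absolutely continuous $g$ it follows that
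\[
\Var g(Y)\le2\Var g(X)+4\cQ(g)\le8K\,\EE g'(Y)^2 .
\]
Such functions determine $C_1$, as one sees by replacing $g'$ with $|g'|$ and truncating. Hence $C_1\le8K$.

Conversely, let $f$ be bounded and $g(x)=\EE f(x+\xi)$, so that $g'=g-f$. The identity $\EE u'(x+\xi)=\EE u(x+\xi)-u(x)$ with $u=g^2$ gives $\EE g'(x+\xi)^2=\Var f(x+\xi)$. Thus $2\cQ(f)=\EE g'(X)^2+\EE g'(Y)^2$. Writing $f(X)=-g'(X)+(g(X)-g(Y))+g(Y)$, we obtain
\[
\Var f(X)\le\big(1+2+\sqrt{C_1}\big)^2\,2\cQ(f)\le32\,C_1\cQ(f).\qedhere
\]
\end{proof}

For heavy-tailed noise we obtain an exact $L^2$ counterpart of the sufficient condition in \cite[Thm.~2.2]{BL}.

\begin{corollary}[Heavy tails]
Let $E=(0,\infty)$ and $D=\sup_{x>0}\overline F(x)/\overline\mu(x)$. Then $\trel\le1400D$. If $\overline\mu(x)\le C\overline\mu(4x)$ for some $C$ and all $x>0$, as holds for regularly varying tails, then $\trel<\infty$ if and only if $D<\infty$.
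\end{corollary}

\begin{proof}
For increasing $f$ and $x>0$,
\[
\int(f(x+z)-f(x))^2\mu(dz)\ge\int_{z>x}(f(z)-f(x))^2\mu(dz)\ge\frac1D\int_{z>x}(f(z)-f(x))^2\pi(dz).
\]
Integrating with respect to $\pi(dx)$ gives $K\le2D$.

Now let $K<\infty$ and $x\ge m$. Test with the function that rises linearly from $0$ at $2x$ to $1$ at $4x$ and is constant elsewhere. Splitting \eqref{form} according to whether the jump starts below or above $x$, we find
\[
\overline F(4x)\le K\big(\overline\mu(x)+\varepsilon(x)\overline F(x)\big),\qquad\varepsilon(x)=\int(1\wedge z/x)^2\mu(dz)\xrightarrow[x\to\infty]{}0 .
\]
Hence $\rho=\overline F/\overline\mu$ satisfies $\rho(4x)\le KC+\rho(x)/2$ for large $x$. Since $\rho$ is bounded on bounded sets, it is bounded.
\end{proof}

\subsection{Examples}

\begin{example}[wells at low temperature]
Let $V\in C^1(\R)$ satisfy $\min V=0$ and $\operatorname{sgn}(x)V'(x)\ge\delta>0$ for $|x|\ge A$. Let $\pi_\beta\propto e^{-\beta V}$, and suppose that $r=\sup\operatorname{supp}\mu$ is finite. We claim that
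\[
\lim_{\beta\to\infty}\frac1\beta\ln\trel(\pi_\beta,\mu)=H_r:=\max_{y\in\R}\Big(\min_{[y-r,y]}V-\min_{(-\infty,y]}V-\min_{[y,\infty)}V\Big).
\]
For $r=0$ this expression is the critical depth that governs the Langevin diffusion \cite{HKS}. In a double well, $H_r$ is the height above the shallower minimum at which the barrier has width $r$, and it is zero if the barrier is narrower. So the sampler does not see the part of a barrier that it can jump across.

To prove the claim, let first $\mu=\delta_r$ and $\beta\ge1$. Outside $I=[-A,A+r]$, condition \eqref{ch} holds with $c=1-e^{-\delta r}$. Only boundedly many $r$-separated points lie in $I$. By Remark~\ref{cheeger}, there is a $C$ independent of $\beta$ with
\[
\max_I\frac{F\overline F}{W_r}\le B_r(\pi_\beta)\le C+C\max_I\frac{F\overline F}{W_r}.
\]
By Laplace's method, $\beta^{-1}\ln(F\overline F/W_r)$ converges uniformly on $I$ to the bracket in the definition of $H_r$. That bracket vanishes at $-A$ and is non-positive outside $I$, so Corollary~\ref{poisson} gives the claim. For general $\mu$ and $0<r'<r$ we have $\overline\mu(r')\overline{\delta_{r'}}\le\overline\mu\le\lambda\overline{\delta_r}$. Now use Corollary~\ref{comp} and the continuity of $r\mapsto H_r$.
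\end{example}

\begin{example}[downward jumps]\label{down}
For a finite jump measure $\Pi$ on $\R\setminus\{0\}$, the drift of \cite[Thm.~3.1]{O} is again $\phi=-J/\pi$, with $J(y)=\int(F(y)-F(y-z))\Pi(dz)$. Given $n\ge1$, let
\[
\Pi=\delta_1+\tfrac12\delta_{-1}+\eta\,\delta_{-n-1/2},\qquad\eta=2^{-n-3}.
\]
We construct a positive density $\pi$ on $\R$ such that, with $C$ universal,
\[
\trel(\pi,\delta_1)\le C\qquad\text{and}\qquad\trel(\pi,\Pi)\ge n/256 .
\]
Additional jumps only increase $\cQ$, so the upper bound of Theorem~\ref{thm} fails for two-sided noise, even though the flow still preserves order. The mechanism is a long and rarely entered corridor; compare the geometrically ergodic chains without an $L^2$ gap in \cite{KM}.

\emph{The target.} Consider the chain on $\{0,-\frac12,-1,\dots\}$ that moves from $y$ to $(y+z)\wedge0$ at rate $\Pi(\{z\})$. As $\Pi$ has positive mean, the chain has a stationary law $\nu$. The function
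\[
j(x)=\nu((x-1,x])-\tfrac12\nu((x,x+1])-\eta\,\nu((x,x+n+\tfrac12])
\]
vanishes for $x<0$, where it is the net stationary flow across $x$. It is positive on $[0,1)$ and vanishes on $[1,\infty)$. Let $\pi$ be the law of $Y+\varepsilon\xi$, where $Y\sim\nu$, $\xi$ is an independent standard exponential variable, and $e^{-1/(2\varepsilon)}=\eta/2$. Then $J(x)=\EE j(x-\varepsilon\xi)$. Hence $\phi=0$ on $(-\infty,0]$, while for $x>0$ it is a negative constant times $\int_0^xj(u)e^{u/\varepsilon}du$.

Thus $\phi$ is bounded, Lipschitz and decreasing, and $x\mapsto X_t^x$ is $1$-Lipschitz. For bounded Lipschitz $g$, the function $f=R_\alpha g$ is therefore Lipschitz. The first-jump decomposition and integration by parts of Lemma~\ref{balance} give $\pi(\alpha f-g)=-\int(Jf)'=0$, so $\pi$ is invariant.

\emph{The upper bound.} Put $p_k=\nu([-k,-k+1))$. For $k\ge0$, the equation $j(-k-\frac14)=0$ gives first $p_{k+1}\ge p_k/2$ and then
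\[
p_{k+1}\le\tfrac12p_k+\eta(p_k+\dots+p_{k-n})\le\tfrac34p_k .
\]
So $\sum_{i\ge k}p_i\le4p_k$, and in particular $p_0\ge\frac14$. For $x<0$ we also have $\nu((x,x+1])\le2\nu((x-1,x])$. Together these give $\nu((-\infty,x])\le12\,\nu((x-1,x])$ for all $x<1$. Hence $W_1\ge F/12$ on $(-\infty,1]$. For $y>1$ we have $W_1(y)=(1-e^{-1/\varepsilon})\overline F(y-1)$. Thus \eqref{ch} holds everywhere with $r=1$ and $c=1/12$, and Corollary~\ref{poisson} bounds $\trel(\pi,\delta_1)$.

\emph{The lower bound.} Let $A=\bigcup_{k\ge0}[-k-\frac12,-k)$. The stationary chain enters $A$ from $0$ at rate $\eta p_0\ge\eta/4$. It then stays in $A$ at least until the $(n+1)$st upward jump or the next long jump, whichever comes first. This takes mean time $\sum_{i=1}^{n+1}(1+\eta)^{-i}\ge n/2$. Hence $\nu(A)\ge\eta n/8$ and $\pi(A)\ge\eta n/16$, while $\pi(A^c)\ge p_0\ge\frac14$.

The sampler cannot drift into $A$. A jump of size $\pm1$ from $Y+\varepsilon\xi\notin A$ can land in $A$ only if $\varepsilon\xi\ge\frac12$. So the stationary sampler enters $A$ at rate at most $2\eta$. For $f=\one_A-\pi(A)$ we conclude that
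\[
\langle P_tf,f\rangle\ge\|f\|^2-2\eta t\ge(1-128t/n)\|f\|^2,
\]
which gives $\trel(\pi,\Pi)\ge n/256$.
\end{example}

\section{Proof of Theorem \ref{thm}}\label{proof}

\subsubsection*{Invariance and regeneration}

For a finite, possibly empty set $Z\subset E$, let $\cD_Z$ be the algebra of bounded $f:E\to\R$ such that $f\circ s^{-1}$ is Lipschitz on each component of $s(E\setminus Z)$. For $f\in\cD_Z$ the function
\[
\cA f(x)=\phi(x)f'(x)+\int(f(x+z)-f(x))\,\mu(dz)
\]
is defined almost everywhere and is essentially bounded. The product rule gives
\begin{equation}\label{carre}
\cQ(f)=\tfrac12\pi(\cA f^2)-\pi(f\cA f).
\end{equation}

\begin{lemma}\label{balance}
\textup{(i)} For $f\in\cD_Z$ we have $\pi(\cA f)=\sum_{y\in Z}J(y)\big(f(y+)-f(y-)\big)$.

\noindent\textup{(ii)} Let $g$ be a bounded real Borel function, $\psi:Z\to\R$ and $\alpha\ge0$, with $g=0$ if $\alpha=0$. Then
\[
f(x)=\EE^x\Big[\int_0^{T_Z}e^{-\alpha t}g(X_t)\,dt+e^{-\alpha T_Z}\psi(X_{T_Z})\one_{\{T_Z<\infty\}}\Big]
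\]
belongs to $\cD_Z$ and satisfies $\cA f=\alpha f-g$ almost everywhere. For $y\in Z$ we have $f(y-)=f(y)$ and $f(y+)=\psi(y)$.
\end{lemma}

\begin{proof}
(i) Since $\pi\phi=-J$ and $\mu*\pi-\lambda\pi=-J'$, we have $\pi(\cA f)=-\int_{E\setminus Z}(Jf)'\,dx$. The function $Jf$ vanishes at both ends of $E$.

(ii) The first jump almost surely does not land in $Z$, because $\mu(Z-x)>0$ for only countably many $x$. Put $H(x)=g(x)+\int f(x+z)\mu(dz)$, a bounded function. If $q_u(x)\notin Z$ for $0<u\le t$, conditioning on the first jump gives
\[
f(x)=e^{-(\alpha+\lambda)t}f(q_t(x))+\int_0^te^{-(\alpha+\lambda)u}H(q_u(x))\,du .
\]
If the flow first meets $Z$ at time $t$, the same holds with $\psi(q_t(x))$ in place of $f(q_t(x))$. This yields the Lipschitz property and the one-sided limits. Differentiating, we get $-\phi f'=(f\circ s^{-1})'\circ s=H-(\alpha+\lambda)f$ almost everywhere.
\end{proof}

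For $y\in E$ and $\Re\zeta>0$ define
\[
\Phi_y(\zeta)=J(y)\big(1-\EE^ye^{-\zeta T_y}\big).
\]
The next lemma contains the level-crossing formula of storage theory, cf.\ \cite{HR}. We prove it because our drift is only measurable.

\begin{lemma}\label{kac}
The distribution $\pi$ is invariant, and $\PP^x(T_y<\infty)=1$ for all $x,y\in E$. For $\alpha>0$ and bounded Borel $g$,
\begin{equation}\label{cycle}
\Phi_y(\alpha)=\alpha\,\EE^\pi e^{-\alpha T_y},\qquad J(y)\,\EE^y\int_0^{T_y}g(X_t)\,dt=\pi(g).
\end{equation}
In particular, $\Phi_y$ is $1$-Lipschitz on the right half-plane.
\end{lemma}

\begin{proof}
Lemma~\ref{balance} with $Z=\emptyset$ gives $\alpha\pi(R_\alpha g)=\pi(g)$ for all $\alpha>0$. For continuous $g$ the function $t\mapsto\pi(P_tg)$ is right-continuous, so it is constant. This proves invariance.

With $Z=\{y\}$ the lemma gives
\[
\alpha\pi(f)-\pi(g)=J(y)\big(\psi(y)-f(y)\big).
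\]
Taking $g=0$ and $\psi=1$ proves the first identity in \eqref{cycle}. Letting $\alpha\downarrow0$ in it shows that $\PP^y(T_y<\infty)=1$, so $X^y$ returns to $y$ at arbitrarily large times. With positive probability $X^y$ visits any given $x$: it can get above $x$ by sufficiently many jumps in quick succession and then drift down. By the strong Markov property, $\PP^x(T_y<\infty)=1$.

Now take $\psi=0$ and $g\ge0$. Then $0\le\alpha\pi(f)\le\|g\|_\infty(1-\EE^\pi e^{-\alpha T_y})\to0$ as $\alpha\downarrow0$, which proves the second identity. For $g=1$ it reads $J(y)\EE^yT_y=1$, and this implies the Lipschitz bound.
\end{proof}

\subsubsection*{Increasing observables and the lower bound}

Let $g$ be bounded, increasing and centred, and let $\alpha>0$. Since the flow preserves order, $f=R_\alpha g$ has the same three properties. By Lemma~\ref{balance} and \eqref{carre},
\begin{equation}\label{energy}
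\alpha\|f\|^2+\cQ(f)=\langle f,g\rangle .
\end{equation}
Hence $\|\alpha R_\alpha g\|\le(1+1/(\alpha K))^{-1}\|g\|$. Iterating and using $P_tg=\lim_n(\frac ntR_{n/t})^ng$, we obtain
\begin{equation}\label{mono}
\|P_tg\|\le e^{-t/K}\|g\| .
\end{equation}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm}]
We have $J(y)=\iint\one_{\{x<y<x+z\}}\pi(dx)\mu(dz)$. With $f$ and $g$ as above, Fubini's theorem therefore gives
\[
-\langle\cA f,g\rangle=\iint\!\int_x^{x+z}\big(g(y)-g(x)\big)f'(y)\,dy\,\pi(dx)\mu(dz)\le2\sqrt{\cQ(f)\cQ(g)} .
\]
The inequality uses $f'\ge0$, $g(y)\le g(x+z)$ and Cauchy--Schwarz. From $g=\alpha f-\cA f$ and \eqref{energy} it follows that
\[
\|g\|^2\le\alpha\|f\|\|g\|+2\sqrt{\|f\|\|g\|\,\cQ(g)} .
\]
If $\trel<\infty$, submultiplicativity gives $\|f\|\le\|g\|\int_0^\infty\|P_t\|dt\le\frac e{e-1}\trel\|g\|$. Letting $\alpha\downarrow0$, we get $\|g\|^2\le\frac{4e}{e-1}\trel\,\cQ(g)$. Hence $K\le7\trel$.
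\end{proof}

From now on we assume $K<\infty$.

\subsubsection*{The process killed at a point}

For $u\ne v$ in $E$ define the capacity $c(u,v)=J(u)\,\PP^u(T_v<T_u)$. Capacities of non-reversible chains are known to dominate the energy of the equilibrium potential, see \cite{GL}. Here that potential is monotone, so the constant $K$ applies to it.

\begin{lemma}\label{cap}
For $u<v$ we have $c(u,v)=c(v,u)\ge F(u)\overline F(v)/K$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{balance} with $Z=\{u,v\}$ to $f(x)=\PP^x(T_u<T_v)$. As $\cA f=0$, we get $J(u)(1-f(u))=J(v)f(v)$, which is the asserted symmetry.

Let $k(x)=1$ for $x\le u$ and $k(x)=f(x)$ for $x>u$. Since there are no downward jumps, $k=0$ on $(v,\infty)$. For the same reason, if $u<x<v$, then $k(x)$ is the probability that $X^x$ reaches $u$ before it enters $[v,\infty)$. Hence $k$ is decreasing. It belongs to $\cD_Z$, is continuous at $u$, and jumps by $-f(v)$ at $v$. Lemma~\ref{balance}(i) gives $\pi(\cA k)=-c(v,u)$ and $\pi(\cA k^2)\le0$.

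On $(u,\infty)$ we have $\cA k=\cA f=0$, so $k\cA k=\cA k$ almost everywhere on $E$. By \eqref{carre}, $\cQ(k)\le c(v,u)$. Finally, \eqref{var} gives $F(u)\overline F(v)\le\Var_\pi k\le K\cQ(k)$.
\end{proof}

\begin{lemma}\label{green}
Let $y\in[a,b]$ and $G_yg(x)=\EE^x\int_0^{T_y}g(X_t)\,dt$. Then $\|G_yg\|\le32K\|g\|$ for all Borel $g\ge0$. Consequently,
\begin{equation}\label{hit}
\EE^\pi T_y\le32K\qquad\text{and}\qquad\Phi_y(\alpha)\ge\alpha e^{-32K\alpha}\quad\text{for }\alpha>0 .
\end{equation}
\end{lemma}

\begin{proof}
Let $N_v$ be the number of visits to $v$ during $[0,T_y)$, and put $\gamma(x,v)=\EE^xN_v/J(v)$. Since $s(X_t)$ has unit speed between jumps, a change of variables gives
\[
G_yg(x)=\int\gamma(x,v)g(v)\,\pi(dv).
\]
By \eqref{cycle}, $J(y)\gamma(y,v)=1$ for almost every $v$. Fix such a $v\ne y$, and let $x\ne y$. The strong Markov property at $T_x$ gives $\gamma(y,v)\ge\PP^y(T_x<T_y)\gamma(x,v)$, that is, $\gamma(x,v)\le1/c(y,x)$. The strong Markov property at $T_v$ then gives $\gamma(x,v)\le\gamma(v,v)\le1/c(y,v)$.

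The function $U=2\min\{F,\overline F\}$ is uniformly distributed on $(0,1)$ under $\pi$. As $y\in[a,b]$, Lemma~\ref{cap} gives $c(y,x)\ge U(x)/(8K)$. Therefore
\[
\gamma(x,v)\le\frac{8K}{\max\{U(x),U(v)\}} .
\]
Since $\int_0^1w^{-1/2}\max\{u,w\}^{-1}dw\le4u^{-1/2}$, Schur's test with the function $U^{-1/2}$ bounds the norm of this kernel by $32K$. Taking $g=1$ bounds $\EE^\pi T_y$. The bound on $\Phi_y$ follows from \eqref{cycle} and Jensen's inequality.
\end{proof}

\subsubsection*{Absence of resonance}

Bounds on hitting times alone cannot control $\trel$, as uniform motion on a circle shows. We must also prove that return times are not close to lattice valued, with constants that do not depend on $\pi$ or $\mu$. This becomes possible after averaging over the point of return.

\begin{lemma}\label{returns}
For every $\zeta$ with $\Re\zeta>0$,
\[
\bigg|\int_a^b\frac{\pi(dy)}{\Phi_y(\zeta)}-\frac1{2\zeta}\bigg|\le20K .
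\]
\end{lemma}

\begin{proof}
Fix a path of $L$ with jump times $t_1<t_2<\cdots$, and let $t_0=0$. If $X^a_t>a$ and $X^b_t<b$, then $y\mapsto X^y_t$ has a fixed point in $(a,b)$. We first prove a quantitative form of this fact: for every Borel set $A\subset[0,\infty)$,
\begin{equation}\label{fix}
\int_a^b\#\{t\in A:X^y_t=y\}\,ds(y)\ge\int_A\one_{\{X^a_t>a,\ X^b_t<b\}}\,dt .
\end{equation}
Put $\theta_k(y)=t_k+s(X^y_{t_k})-s(y)$. Then $\theta_k$ is continuous, $\theta_k+s$ is increasing, and
\begin{equation}\label{theta}
s(X^y_t)-s(y)=\theta_k(y)-t\qquad\text{for }t\in[t_k,t_{k+1}).
\end{equation}
Suppose that $\theta_k(b)<t<t'<\theta_k(a)$. Let $v$ be the first point of $[a,b]$ with $\theta_k(v)=t$, and let $u$ be the last point of $[a,v]$ with $\theta_k(u)=t'$. Then $\theta_k$ maps $[u,v]$ into $[t,t']$, and
\[
s(v)-s(u)\ge\theta_k(u)-\theta_k(v)=t'-t .
\]
So the image of the finite measure $\one_{[a,b]}ds$ under $\theta_k$ dominates Lebesgue measure on compact subintervals of $(\theta_k(b),\theta_k(a))$. The same then holds on open subsets and, by outer regularity, on Borel subsets. In view of \eqref{theta}, this proves \eqref{fix} for $A\subset[t_k,t_{k+1})$. Summing over $k$ proves it in general.

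Let $\Lambda(A)$ be the expectation of the left side of \eqref{fix}. The visits of $X^y$ to $y$ form a renewal process starting at time $0$, so
\[
\int_{[0,\infty)} e^{-\zeta t}\Lambda(dt)=\int_a^b\frac{ds(y)}{1-\EE^ye^{-\zeta T_y}}=\int_a^b\frac{\pi(dy)}{\Phi_y(\zeta)} .
\]
By \eqref{fix}, $\Lambda(dt)=w(t)\,dt+N(dt)$, where $N$ is a non-negative measure and
\[
w(t)=\PP^a(X_t>a)-\PP^b(X_t\ge b).
\]
An increasing function $h$ satisfies $|h|\le2\|h\|$ on $[a,b]$. Applying \eqref{mono} to $\one_{(a,\infty)}-\frac34$ and $\one_{[b,\infty)}-\frac14$, which have norm at most $\frac12$, we get $|w(t)-\frac12|\le2e^{-t/K}$. Consequently
\begin{equation}\label{lap}
\bigg|\int_a^b\frac{\pi(dy)}{\Phi_y(\zeta)}-\frac1{2\zeta}-\int e^{-\zeta t}N(dt)\bigg|\le2K .
\end{equation}
For real $\zeta=\alpha$, this and \eqref{hit} give
\[
\int e^{-\alpha t}N(dt)\le\frac{e^{32K\alpha}-1}{2\alpha}+2K .
\]
Letting $\alpha\downarrow0$ shows that $N$ has total mass at most $18K$. Inserting this into \eqref{lap} completes the proof.
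\end{proof}

\subsubsection*{The upper bound}

\begin{proof}[Proof of the upper bounds in Theorem \ref{thm}]
Let $\beta=1/(400K)$ and $\zeta=\varepsilon+i\omega$ with $0<\varepsilon<\beta$. By \eqref{wei} it suffices to show that $\|R_\zeta\|\le272K$, because $272\cdot2.571<700$.

Let $g$ be bounded, complex valued and centred, with $\|g\|=1$, and put $f=R_\zeta g$. For any $y\in[a,b]$, the strong Markov property gives
\begin{equation}\label{dec}
f(x)=\EE^x\int_0^{T_y}e^{-\zeta t}g(X_t)\,dt+f(y)\,\EE^xe^{-\zeta T_y}.
\end{equation}
The first term is bounded in modulus by $G_y|g|$, so its norm is at most $32K$ by Lemma~\ref{green}. Hence $\|f\|\le32K+|f(y)|$. It remains to find one $y\in[a,b]$, which may depend on $\zeta$, with $|f(y)|\le240K$.

Suppose first that $|\zeta|\le1/(64K)$, and take $y=m$. By \eqref{hit}, $|\EE^\pi e^{-\zeta T_y}|\ge1-|\zeta|\,\EE^\pi T_y\ge\frac12$. Integrating \eqref{dec} and using $\pi(f)=0$, we get $|f(y)|\le64K$.

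Now suppose that $|\zeta|>1/(64K)$, and put $\zeta'=\beta+i\omega$. Since $\pi([a,b])=\frac12$, Lemma~\ref{returns} provides a $y\in[a,b]$ with
\[
\Re\frac1{\Phi_y(\zeta')}\le\frac\beta{|\zeta'|^2}+40K\le\Big(\frac{64^2}{400}+40\Big)K\le51K .
\]
On the other hand, the definition of $\Phi_y$ and \eqref{hit} give
\[
\Re\Phi_y(\zeta')\ge\Phi_y(\beta)\ge\beta e^{-0.08}\ge\frac{0.0023}{K}.
\]
Therefore
\[
|\Phi_y(\zeta')|^2=\frac{\Re\Phi_y(\zeta')}{\Re(1/\Phi_y(\zeta'))}\ge\frac{0.0023}{51K^2}\ge\frac1{(150K)^2}.
\]
As $\Phi_y$ is $1$-Lipschitz, $|\Phi_y(\zeta)|\ge\frac1{150K}-\frac1{400K}=\frac1{240K}$. Finally, \eqref{dec} with $x=y$ and \eqref{cycle} give
\[
|f(y)\Phi_y(\zeta)|\le J(y)\,\EE^y\int_0^{T_y}|g(X_t)|\,dt=\pi(|g|)\le1 .
\]
Hence $|f(y)|\le240K$.
\end{proof}

\section{Outlook}\label{out}

\paragraph{Constants}
We have not optimized the numerical factors. We do not know whether the factor $4900$ in Corollary~\ref{comp} can be replaced by $1$.

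\paragraph{Numerical cost}
The quantity $\lambda\trel$ is the mean number of jumps per relaxation time. It does not include the cost of following the drift, whose mean speed is $\pi(|\phi|)=\int z\,\mu(dz)$. A practical choice of $\mu$ has to weigh this cost against $K(\pi,\mu)$. Since $1/K$ is an infimum of linear functionals of $\mu$, maximizing it under a linear budget is a concave maximization problem.

\paragraph{Infinite activity}
We expect Theorem~\ref{thm} to hold for general spectrally positive L\'evy noise. For paths of unbounded variation, the visits counted in \eqref{fix} would have to be replaced by local times, and we have not proved such a version.

\paragraph{Two-sided noise}
Example~\ref{down} relies on the arithmetic of the jump sizes. It leaves open whether Theorem~\ref{thm} extends to two-sided noise with a unimodal L\'evy density, such as a symmetric stable process.

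\begin{thebibliography}{99}
\bibitem{AL} C.~Andrieu and S.~Livingstone. Peskun--Tierney ordering for Markov chain and process Monte Carlo: beyond the reversible scenario. arXiv:1906.06197.
\bibitem{BL} A.~Behme and C.~L\"utke Schwienhorst. L\'evy Langevin Monte Carlo for sampling from heavy-tailed target distributions. arXiv:2507.10320.
\bibitem{BMS} M.~Bre\v sar, A.~Mijatovi\'c and N.~Sandri\'c. Stability of storage processes with general release rates. arXiv:2511.14379.
\bibitem{CW} X.~Chen and J.~Wang. Functional inequalities for nonlocal Dirichlet forms with finite range jumps or large jumps. arXiv:1212.6100.
\bibitem{EL} A.~Eberle and F.~L\"orler. Relaxation times of non-reversible Markov processes. arXiv:2607.10801.
\bibitem{GL} A.~Gaudilli\`ere and C.~Landim. A Dirichlet principle for non reversible Markov chains and some recurrence theorems. \emph{Probab. Theory Related Fields} 158 (2014), 55--89.
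\bibitem{HR} J.~M.~Harrison and S.~I.~Resnick. The stationary distribution and first exit probabilities of a storage process with general release rule. \emph{Math. Oper. Res.} 1 (1976), 347--358.
\bibitem{HKS} R.~Holley, S.~Kusuoka and D.~Stroock. Asymptotics of the spectral gap with applications to the theory of simulated annealing. \emph{J. Funct. Anal.} 83 (1989), 333--347.
\bibitem{KK} J.~Keilson and A.~Kester. Monotone matrices and monotone Markov processes. \emph{Stochastic Process. Appl.} 5 (1977), 231--241.
\bibitem{KM} I.~Kontoyiannis and S.~P.~Meyn. Geometric ergodicity and the spectral gap of non-reversible Markov chains. \emph{Probab. Theory Related Fields} 154 (2012), 327--339.
\bibitem{LMT} R.~B.~Lund, S.~P.~Meyn and R.~L.~Tweedie. Computable exponential convergence rates for stochastically ordered Markov processes. \emph{Ann. Appl. Probab.} 6 (1996), 218--237.
\bibitem{Ma} V.~G.~Maz'ya. \emph{Sobolev Spaces}. Springer, 1985.
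\bibitem{Mu} B.~Muckenhoupt. Hardy's inequality with weights. \emph{Studia Math.} 44 (1972), 31--38.
\bibitem{O} D.~Oechsler. L\'evy Langevin Monte Carlo. arXiv:2303.07743.
\bibitem{P} P.~H.~Peskun. Optimum Monte-Carlo sampling using Markov chains. \emph{Biometrika} 60 (1973), 607--612.
\bibitem{S} J.~Salez. Spectral gap and curvature of monotone Markov chains. arXiv:2305.04688.
\bibitem{W} J.~Wang. A simple approach to functional inequalities for non-local Dirichlet forms. arXiv:1306.2854.
\bibitem{Wei} D.~Wei. Diffusion and mixing in fluid flow via the resolvent estimate. \emph{Sci. China Math.} 64 (2021), 507--518. arXiv:1811.11904.
\end{thebibliography}
\end{document}
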